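# A Sharp Integrability Exponent for the Consistency of $L_2$–norm Optimal Empirical Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract** This work asks when the importance weights that minimize the $L_2$–distance between a weighted empirical distribution function and a target distribution function give consistent estimates for every bounded measurable integrand. The distributions live on the unit cube of fixed dimension $d\ge2$. The target density is bounded below by a positive constant and above by a multiple of the proposal density $f$. We prove consistency whenever $\int f\log^a(2+f)<\infty$ for some $a>(d-1)/2$, and we show that this exponent cannot be lowered. We construct a density for which the integral is finite for every $a<(d-1)/2$, yet the weights fail even when the target equals the proposal. Along a sequence of sample sizes, they place almost all of their mass on a fixed open set of small probability. The endpoint $a=(d-1)/2$ is left open.

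**Keywords** change of measure · importance weight · consistency · $L_2$–discrepancy · digital net

## 1 Introduction

Suppose that a mean under a target distribution must be estimated from samples of an unknown proposal distribution. Amaral, Allaire and Willcox (2017) attach to the samples the probability weights whose distribution function is closest in $L_2$ to that of the target. They prove that this distribution function converges in $L_1$, and they ask for stronger convergence. The natural benchmark is set by the Radon-Nikodym weights that their method replaces. Those weights are consistent for every bounded measurable integrand, and in particular for the probability of every event.

This work shows how far the method can be taken toward that benchmark. Let $d\ge2$, and let the densities on $[0,1]^d$ satisfy $0<c_0\le f_\nu\le Bf_\mu$, where $\mu$ is the proposal and $\nu$ is the target. Theorem 1 proves consistency if $f_\mu\log^a(2+f_\mu)$ is integrable for some $a>(d-1)/2$. Theorem 2 gives a counterexample that meets this condition for every $a<(d-1)/2$. The counterexample allows $\nu=\mu$, so optimal reweighting can destroy the consistency of plain Monte Carlo simulation. The failure is caused by places where the proposal density is large, which do no harm in classical importance sampling.

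The exponent arises from a competition. Optimally weighted uniform random points have discrepancy of order $(\log n)^{d-1}/n$. A good digital net with $N$ points has the smaller order $(\log N)^{(d-1)/2}/N$ of Roth (1954). A net with slightly more than $n/(\log n)^{(d-1)/2}$ points therefore beats the whole random sample. If the proposal hides such a net in tiny cubes, the optimizer abandons the other samples. The harder half of the result is that no more integrable density can have this effect.

Earlier results for related weights assume either continuous integrands or a bound on the weights. Kernel mean matching builds such a bound into its constraints (Huang et al. 2007). For energy balancing weights, Huling and Mak (2024) prove consistency for bounded continuous functions and assume a bound on the largest weight for their finer results. The theory of Stone (1977) covers measurable functions, but concerns local averages. We know of no earlier positive or negative result for bounded measurable integrands with the present weights in dimension $d\ge2$.

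Our proof uses several existing ideas. The lower bound combines the orthogonal functions of Roth (1954) with the random rounding of Maurey (Pisier 1981). It reveals one coordinate digit by digit before taking a union bound, as Wei (2026) does for colorings of random planar points. For the upper bound, Neumayer, Schäfer and Ullrich (2026) obtain the order $(\log n)^d/n$ in the periodic setting with positive weights on uniform random points, using a duality argument that goes back to Mhaskar, Narcowich and Ward (2001). We use the same duality but must remove one logarithm. To do so we use multilevel correction in the manner of Krieg (2019) and ridge leverage scores (see Bach 2017).

Section 2 fixes notation. Section 3 bounds the optimal discrepancy from above, and Section 4 shows that concentrated weights have a large discrepancy. Section 5 proves consistency, Section 6 constructs the counterexample, and Section 7 concludes.

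## 2 Problem Statement

Let $Q=[0,1]^d$ carry Lebesgue measure $\lambda$. Let $\nu\ll\mu$ be probability measures with densities $f_\nu,f_\mu$, and let $x^1,\dots,x^n$ be independent samples from $\mu$. For a signed measure $\rho$, write $\rho(g)=\int g\,d\rho$ and
$$\|\rho\|^2=\int_Q\rho([0,t])^2\,dt .$$
A vector $w$ is *feasible* if $w_i\ge0$ and $\sum_iw_i=n$. Put $P_w=n^{-1}\sum_iw_i\delta_{x^i}$. The optimal weights $\hat w$ minimize $\|P_w-\nu\|$ over feasible $w$. They are *consistent* if $P_{\hat w}(g)\to\nu(g)$ in probability for every bounded Borel function $g$. We write
$$\alpha=\frac{d-1}2,\qquad \Delta_n=\frac{(\log n)^{d-1}}n,\qquad J_a(f;S)=\int_Sf\log^a(2+f)\,d\lambda,\qquad Q_\delta=[\delta,1-\delta]^d .$$
Constants $c,C$ depend only on $d$ unless stated otherwise.

Continuous integrands cause no difficulty, and the almost everywhere convergence sought by Amaral et al. (2017) is elementary.

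**Lemma 1** *Almost surely, $P_{\hat w}\to\nu$ weakly and the distribution functions converge uniformly.*

*Proof* Comparison with the normalized Radon-Nikodym weights gives $\|P_{\hat w}-\nu\|\to0$ almost surely, as in their Theorem 1. Any weak limit point therefore has the same distribution function as $\nu$ almost everywhere, and hence on $[0,1)^d$ by right continuity. That set has full $\nu$-measure, so the limit point is $\nu$. Pólya's theorem gives uniformity. □

For $d=1$ the weights are always consistent. Their closed form (Amaral et al. 2017, Equation (39)) shows that $\hat w_i/n$ is at most the $\nu$-measure of the interval between the two neighbors of $x^i$. Given $x^i$, this interval has expected $\mu$-measure at most $2/n$. Hence, for $0\le g\le1$ and every $B$,
$$\mathbb EP_{\hat w}(g)\le2B\mu(g)+2\nu\{f_\nu>Bf_\mu\}.$$
Approximation by continuous functions then proves consistency. From now on, $d\ge2$.

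## 3 An Upper Bound on the Optimal Discrepancy

This section shows that discrepancy $O(\Delta_n)$ is attainable. We work in a stronger norm, which also controls the marginals.

List the orthonormal tensor cosine basis of $L_2(Q)$ as $\psi_1\equiv1,\psi_2,\dots$. Give the function with frequencies $(k_1,\dots,k_d)$ the weight $\prod_l\max(1,k_l)^{-2}$, and order the list so that these weights $\gamma_k$ are nonincreasing. Then $\psi_k^2\le2^d$. The standard hyperbolic cross count gives
$$\sum_{k>D}\gamma_k\le C\,\frac{\log^{2(d-1)}(D+2)}{D+1}\qquad(D\ge0).\tag{1}$$
Define $\|\rho\|_*^2=\sum_k\gamma_k\rho(\psi_k)^2$. This equals $\sup_{G\in\mathcal G}\rho(G)^2$, where $\mathcal G=\{\sum c_k\psi_k:\sum c_k^2/\gamma_k\le1\}$.

In one variable, the function $G(x)=\int_x^1\phi$ satisfies $\sum c_k^2/\gamma_k\le(1/3+1/\pi^2)\|\phi\|_2^2\le\|\phi\|_2^2$. Tensorization and duality give $\|\rho\|\le\|\rho\|_*$. The $\|\cdot\|$–norm of every marginal of $\rho$ is also at most $\|\rho\|_*$.

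In this section, constants may also depend on $c_0$.

**Lemma 2** *Let $\mu$ have density $f\ge c_0>0$, and let $n\ge2$, $x\in Q$ and $0<D\le10n$. There are real coefficients $c_i$, depending on $x$ and the sample, such that*
$$\mathbb E\Big\|\delta_x-\sum_ic_i\delta_{x^i}\Big\|_*^2\le\frac{C(\log n)^{2(d-1)}}D,\qquad \mathbb E\sum_ic_i^2\le\frac{CD}n .$$

*Proof* Let $\rho_0=\sum_{k\le D}\psi_k(x)\psi_k\lambda$. By Equation (1), $\|\delta_x-\rho_0\|_*^2$ obeys the first bound.

Take disjoint blocks of $n_j=\lfloor2^{-j}n\rfloor$ samples, for $1\le j\le J=\lfloor\log_2n\rfloor$. Put $D_1=\lfloor D\rfloor$, $D_j=\lfloor c_02^{-d-3}n_j\rfloor$ for $2\le j\le J$, and $D_{J+1}=0$. Define
$$h_j=\sum_{k\le D_j}\rho_{j-1}(\psi_k)\psi_k,\qquad \rho_j=\rho_{j-1}-\frac1{n_j}\sum_{i\in\text{block }j}\frac{h_j(x^i)}{f(x^i)}\,\delta_{x^i}.$$
Then $\rho_j=\rho_{j-1}-h_j\lambda+\theta_j$, where $\theta_j$ is centered given the earlier blocks and
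$$\mathbb E\,\theta_j(\psi_k)^2\le v_j:=2^d\,\mathbb E\|h_j\|_2^2/(c_0n_j).$$
By induction,
$$\rho_j(\psi_k)=\theta_j(\psi_k)+\sum_{i<j}\mathbb I(k>D_{i+1})\,\theta_i(\psi_k).$$
Thus $\mathbb E\|h_{j+1}\|_2^2\le D_{j+1}v_j$, so $v_{j+1}\le v_j/8$. Also $v_1\le CD/n$. Since $D_{j+1}+1\ge c2^{-j}n$,
$$\mathbb E\|\rho_J\|_*^2\le\sum_jv_j\sum_{k>D_{j+1}}\gamma_k\le \frac{CD(\log n)^{2(d-1)}}{n^2}.$$
Take $\sum c_i\delta_{x^i}=\rho_0-\rho_J$. The first bound follows from $D\le10n$, and $\mathbb E\sum c_i^2\le\sum v_j\le CD/n$. □

**Proposition 1** *If $0<c_0\le f_\nu\le Bf_\mu$ and $n\ge2$, then $\mathbb E\min_w\|P_w-\nu\|_*\le C(d,c_0,B)\,\Delta_n$, where the minimum is over feasible $w$.*

*Proof* Rejection sampling extracts at least $n/(2B)$ independent samples of $\nu$, except with exponentially small probability. Since $\|\cdot\|_*$ is bounded on probability measures, we may assume that $\mu=\nu$ and $n\ge11$. Put $L=(\log n)^{d-1}$.

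*Step 1: leverage scores.* Let $\Gamma$ be the Gram matrix of the $\delta_{x^i}$ for $\|\cdot\|_*$. For $t=0,1,\dots$, put $\kappa_t=16^tL^2/n$ and $S_t=\Gamma(\Gamma+\kappa_tI)^{-1}$. The ridge regression formula reads
$$\kappa_t(S_t)_{ii}=\min_{c\in\mathbb R^n}\Big(\Big\|\delta_{x^i}-\sum_{i'}c_{i'}\delta_{x^{i'}}\Big\|_*^2+\kappa_t|c|^2\Big).$$
Condition on $x^i$ and form five disjoint groups of $\lfloor(n-1)/5\rfloor$ other samples. Apply Lemma 2 to each group with $D=4^{-t}n$. This bounds $(S_t)_{ii}$ by five independent variables, each of mean at most $C4^{-t}$. Hence $\mathbb P((S_t)_{ii}>s4^{-t})\le(C/s)^5$, and
$$\mathbb E(S_t)_{ii}^4\le C2^{-8t}.\tag{2}$$

*Step 2: splitting a Gaussian vector.* Let $z_0=g$ be a standard Gaussian vector in $\mathbb R^n$, independent of the sample. Let $b_t$ be $S_tz_t$ with its entries clipped to $[-\tau_t,\tau_t]$, where $\tau_t=2^{-t/2}/16$. Put $z_{t+1}=S_tz_t-b_t$.

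Given the sample, each $z_t$ is an odd, 1-Lipschitz function of $g$. Therefore $Y=(S_tz_t)_i$ is centered and has Lipschitz constant at most $(S_t)_{ii}^{1/2}$. Gaussian concentration and Equation (2) give $\mathbb EY^8\le C2^{-8t}$. Since $(z_{t+1})_i^2\le Y^8/\tau_t^6$, we obtain $\mathbb E|z_t|^2\le Cn2^{-5t}$.

Now $g=b+z$, where $b=\sum_tb_t$ has entries in $[-1/4,1/4]$ and $z=\sum_t(I-S_t)z_t$. Because $(I-S_t)\Gamma(I-S_t)\preceq\kappa_tI$,
$$\mathbb E\sup_{G\in\mathcal G}\sum_i\Big(g_iG(x^i)-\tfrac14|G(x^i)|\Big)\le\mathbb E(z^\top\Gamma z)^{1/2}\le\sum_t(\kappa_t\mathbb E|z_t|^2)^{1/2}\le CL.\tag{3}$$

*Step 3: duality.* Let $\nu_n$ be the unweighted empirical measure. By the minimax theorem,
$$\mathcal E:=\min_{u\in[0,2]^n}\Big\|\nu-\frac1n\sum_iu_i\delta_{x^i}\Big\|_*=\sup_{G\in\mathcal G}\big[\nu(G)-\nu_n(G+|G|)\big].$$
With $F=G+|G|/2$, the bracket equals $(\nu-\nu_n)(F)-\frac12(\nu+\nu_n)(|G|)$. Symmetrization with independent signs $\epsilon_i$ gives
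$$\mathbb E\,\mathcal E\le\frac2n\,\mathbb E\sup_{G\in\mathcal G}\sum_i\Big(\epsilon_iF(x^i)-\tfrac12|G(x^i)|\Big).$$
The contraction principle holds in the presence of an arbitrary additive term that does not involve the signs (Meir and Zhang 2003). It allows us to replace $\epsilon_iF(x^i)$ by $\frac32\epsilon_iG(x^i)$. Jensen's inequality then allows us to replace $\epsilon_i$ by $\sqrt{\pi/2}\,g_i$. As $\frac32\sqrt{\pi/2}<2$, Equation (3) yields $\mathbb E\,\mathcal E\le C\Delta_n$.

The minimizing measure has total mass within $\mathcal E$ of one. Normalizing it therefore costs at most $C\mathcal E$. If its mass is zero, then $\mathcal E\ge1$ and any feasible vector will do. □

## 4 A Lower Bound for Concentrated Weights

This section shows that weights of small discrepancy cannot concentrate on samples of moderate density. Sections 4.1 and 4.2 supply two tools. Section 4.3 treats weights of comparable size, and Section 4.4 sums over the sizes.

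### 4.1 Crowded Points

A box has *shape* $j$ if its side lengths are $2^{-j_l}$. Let $\varphi_R$ be the tensor product of the tent functions of height one on the sides of a box $R$. Let $\mathcal D_j(s)$ consist of those half-open dyadic boxes of shape $j$, translated by $s$, that lie in $Q$.

The inner product of $t\mapsto\rho([0,t])$ with the $\pm1$-valued Haar function of $R$ is $\pm2^{-d}|R|\rho(\varphi_R)$. Bessel's inequality thus gives, for every $s$,
$$\sum_j\sum_{R\in\mathcal D_j(s)}|R|\,\rho(\varphi_R)^2\le4^d\|\rho\|^2.\tag{4}$$

For an integer $m$, put $q=\lfloor m/(2d)\rfloor$. Let $\mathcal J_m$ be the set of the $q^{d-1}$ shapes with $q<j_l\le2q$ for $l<d$ and $\sum_lj_l=m$. These shapes also have $j_d>q$. Put
$$B_j(x)=\prod_l[x_l-2^{-j_l},x_l+2^{-j_l}],\qquad \Psi(K)=\int(f_\nu-K)_+\,d\lambda .$$
Given a probability measure $p$ on $Q$ and $K>0$, call $x$ *$j$-crowded* if $p(B_j(x))>K2^{-m}$.

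**Lemma 3** *There is $C_1=C_1(d)$ such that, for $m\ge m_0(d,\delta)$,*
$$\frac1{q^{d-1}}\sum_{j\in\mathcal J_m}p\{x\in Q_\delta:x\text{ is }j\text{-crowded}\}\le C_1\Psi(K/C_1)+\frac{C_14^m\|p-\nu\|^2}{Kq^{d-1}} .$$

*Proof* Let $R_j(y)$ be the box centered at $y$ with sides $8\cdot2^{-j_l}$, and put $u_j(y)=4^{-d}2^mp(\varphi_{R_j(y)})$. If $y\in B_j(x)$, this tent is at least $2^{-d}$ on $B_j(x)$. Hence $u_j(y)\ge8^{-d}2^mp(B_j(x))$.

Put $K'=8^{-d}K/4$. For large $m$, every $j$-crowded $x\in Q_\delta$ has $B_j(x)\subset U_j:=\{y\in Q_{\delta/2}:u_j(y)>4K'\}$. By Fubini's theorem, the $p$-mass of these points is at most
$$2^{m-d}\int_{U_j}p(B_j(y))\,dy\le C\int_{U_j}u_j\le C\int_{Q_{\delta/2}}(u_j-2K')_+ .$$
Split $u_j=u_j'+u_j''$ according to $p=\nu+(p-\nu)$. Then $(u_j-2K')_+\le(u'_j-K')_++(u''_j)^2/(4K')$.

The function $u_j'$ is the convolution of $f_\nu$ with a probability density. The first term therefore integrates to at most $\Psi(K')$, by Jensen's inequality. Averaging Equation (4) over uniform $s\in Q$ gives $\sum_j\int_{Q_{\delta/2}}(u_j'')^2\le C4^m\|p-\nu\|^2$. □

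### 4.2 A Small-Ball Estimate Across Scales

We use Corollary 2.4 of Rudelson and Vershynin (2013) in the following form. If $X$ has independent centered entries, of variance one and bounded by 2, then for every matrix $V$ and vector $y$,
$$\mathbb P\big(|VX-y|<\tfrac12\|V\|_{HS}\big)\le2\exp\big(-c\|V\|_{HS}^2/\|V\|_{op}^2\big).\tag{5}$$

Let $U$ be uniform on $[0,1]^I$, where $I$ is finite. Let $\mathcal F_r$ be generated by the first $r+1$ binary digits of all its entries. Let $\xi^r$ be the vector of fractional parts of $2^{r+1}U$.

**Lemma 4** *For $q<r\le2q$, let $A_r$ be a linear map from $\mathbb R^I$ to a Hilbert space and let $a_r$ be a vector in that space, both $\mathcal F_r$-measurable. Fix $\tau,\varrho>0$. Call $r$ rich if some linear contraction $T_r$ satisfies $\|T_rA_r\|_{HS}^2=\tau$ and $\|T_rA_r\|_{op}^2\le\tau/\varrho$. Then*
$$\mathbb P\Big(\text{at least }q/2\text{ indices are rich, and }\sum_r|a_r+A_r\xi^r|^2\le\frac{\tau q}{1000}\Big)\le2\cdot4^qe^{-c\varrho q}.$$

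*Proof* Since $\mathcal F_r$ is finite, we may choose $T_r$ to be $\mathcal F_r$-measurable. Take $T_r=0$ if $r$ is not rich, and put $V_r=\tau^{-1/2}T_rA_r$. Encode the $l$th digits by a sign vector $\epsilon^l$. Then $2\tau^{-1/2}T_r(a_r+A_r\xi^r)=X_r+Y_r$, where
$$X_r=a_r'+V_r\sum_{l=1}^52^{-l}\epsilon^{r+1+l},\qquad Y_r=V_r\sum_{l>5}2^{-l}\epsilon^{r+1+l},$$
and $a_r'$ is $\mathcal F_r$-measurable.

For rich $r$, Equation (5) gives $\mathbb P(|X_r|<1/4\mid\mathcal F_r)\le2e^{-c\varrho}$. Moreover, $X_r$ is $\mathcal F_{r+5}$-measurable. If at least $q/8$ rich indices have $|X_r|<1/4$, then at least $q/40$ of them lie in one residue class modulo 5. Successive conditioning and a union bound over index sets show that this has probability at most $4^qe^{-c\varrho q/40}$.

By convexity, $|Y_r|^2\le4^{-5}\sum_{l\ge1}2^{-l}|V_r\epsilon^{r+6+l}|^2$. For a sign vector $\epsilon$ independent of $V_r$, Gaussian linearization gives
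$$\mathbb E_\epsilon\exp(\varrho|V_r\epsilon|^2/4)\le\det(I-\varrho V_r^\top V_r/2)^{-1/2}\le e^{\varrho/2}.$$
Condition successively in $r$ for each fixed $l$, and then apply Jensen's inequality in $l$. This yields $\mathbb E\exp(4^4\varrho\sum_r|Y_r|^2)\le e^{\varrho q/2}$. Thus $\sum_r|Y_r|^2\le q/256$, except with probability $e^{-\varrho q/2}$.

Outside these two events, $q/2$ rich indices force
$$\sum_r|X_r+Y_r|^2\ge\big(\sqrt{3/128}-1/16\big)^2q>0.008\,q .$$
It follows that $\sum_r|a_r+A_r\xi^r|^2>0.002\,\tau q$. □

### 4.3 Weights of Comparable Size

**Proposition 2** *There are $C_2,c_2>0$, depending only on $d$, with the following property. Let $n\ge n_0(d,\delta)$, $K,M\ge2$ and $1/K\le T\le n^{1/4}$. Put*
$$b=\lceil6\log_2(MKT)\rceil,\qquad\theta(K)=1/K+C_2\Psi(K/C_2),$$
*and assume that $C_2K^8b\le\log n$. With probability at least $1-C_2/K^2$, every feasible $w$ with*
$$\|P_w-\nu\|\le c_2\,TK^{-5}b^{-\alpha}\Delta_n\tag{6}$$
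*gives mass at most $\theta(K)$ to the samples indexed by*
$$I=\{i:x^i\in Q_\delta,\ f_\mu(x^i)\le M,\ T\le w_i\le KT\}.$$

*Proof* We will choose a small $\eta$, then a large $C_3$, and finally $C_2$ and $c_2$. All of them depend only on $d$.

Put $N=n/T$. Let $m$ be the least integer with
$$2^m(\log n)^{d-1}\ge C_3K^8Nb^{d-1}.\tag{7}$$
If $C_2\ge2C_3$ and $n$ is large, then $\sqrt n\le2^m\le N$. In particular, $q$ is comparable to $\log n$.

Suppose that $w$ satisfies Equation (6) but gives mass greater than $\theta=\theta(K)$ to $I$. Write $p=P_w$ and $p_i=w_i/n$, and note that $|I|\le N$. For small $c_2$,
$$2^m\|p-\nu\|^2\le\eta\,\frac{q^{d-1}}{KN}.\tag{8}$$

*Step 1: rounding.* For $q<r\le2q$, let $Z_r(\rho)$ be the family of numbers $\rho(\varphi_R)$, indexed by triples $(j,s,R)$. Here $j\in\mathcal J_m$ has $j_1=r$, the shift $s$ is uniform on $\{0\}\times[0,1]^{d-1}$, and $R\in\mathcal D_j(s)$. We use the Hilbert norm $|Z_r(\rho)|^2=\sum_j\mathbb E_s\sum_R\rho(\varphi_R)^2$.

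Equations (4) and (8) give $\sum_r|Z_r(p-\nu)|^2\le4^d\eta q^{d-1}/(KN)$. Also $\sum_r|Z_r(\delta_x)|^2\le q^{d-1}$ for every $x$.

Round each $p_i$ independently and without bias to an adjacent multiple $\tilde p_i$ of $h=1/(N\lceil K/\eta\rceil)$. The variance is at most $hp_i$. By Markov's inequality, some outcome $\tilde p=\sum\tilde p_i\delta_{x^i}$ has total mass at most 4 and satisfies
$$\sum_r|Z_r(\tilde p-\nu)|^2\le C\eta\,\frac{q^{d-1}}{KN}.\tag{9}$$
For $i\in I$, we have $\max(1/N,p_i/2)\le\tilde p_i\le2K/N$.

With $n_*=\lfloor4/h\rfloor$, the number of possible pairs $((\tilde p_i)_i,I)$ is at most
$$2^{n_*}\binom{n+n_*}{n_*}\le\exp(C_\eta KNb).\tag{10}$$

*Step 2: digits.* Regard such a pair as fixed. Condition on everything except the first coordinates $U_i=x^i_1$ for $i\in I$. The first $r+1$ digits of $U_i$ determine its dyadic interval of length $2^{-r}$, and also the half of that interval that contains it. The tent of that interval takes the value $\xi^r_i$ or $1-\xi^r_i$ at $U_i$. Therefore
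$$Z_r(\tilde p-\nu)=a_r+A_r\xi^r,$$
with $a_r$ and $A_r$ as in Lemma 4. For $R=R_1\times\dots\times R_d$, the entry of $A_r$ in row $(j,s,R)$ and column $i$ is
$$\pm\tilde p_i\,\mathbb I(U_i\in R_1)\prod_{l\ge2}\varphi_{R_l}(x^i_l).$$

*Step 3: many indices are rich.* Return to the pair obtained from $w$. Delete from $A_r$ the rows with $p(R)>K2^{-m}$, and let $\Gamma_r$ be the Gram matrix of the resulting columns. The deletion depends on $p$. This is harmless, since it only serves to exhibit a contraction, and richness is a property of $A_r$ alone.

For small $\eta$ and large $C_2$, Equation (8) and $2^m\le N$ bound the right side of Lemma 3 by $\theta/8$. Hence, for at least $3q/4$ values of $r$, the points of $I$ that are not $j$-crowded have mass at least $\theta/2\ge1/(2K)$ on average over the $q^{d-2}$ shapes with $j_1=r$.

Every box of shape $j$ that contains such a point lies in $Q$ and is retained. A randomly shifted squared tent has mean $1/3$, and $\tilde p_i^2\ge p_i/(2N)$ on $I$. For these values of $r$, it follows that
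$$\operatorname{tr}\Gamma_r\ge2\tau,\qquad\tau:=\frac{3^{1-d}q^{d-2}}{8KN}.\tag{11}$$

Next, let $\pi_j(i,i')$ be the probability over $s$ that $x^i$ and $x^{i'}$ share a retained box of shape $j$. For $i,i'\in I$,
$$|(\Gamma_r)_{ii'}|\le\frac{4K^2}{N^2}\sum_{j:\,j_1=r}\pi_j(i,i'),\qquad\sum_{i'\in I}\pi_j(i,i')\le KN2^{-m}.$$
Also $\pi_j(i,i')\le\mathbb I(x^{i'}\in B_j(x^i))$. We split the sum $\sum_{i,i'}\sum_{j,j'}\pi_j(i,i')\pi_{j'}(i,i')$ into three parts.

- The terms with $i=i'$ contribute at most $Nq^{2(d-2)}$.
- The terms with $i\ne i'$ and $|j-j'|_\infty\le b$ contribute at most $KN^22^{-m}q^{d-2}(2b+1)^{d-2}$.
- The remaining terms contribute at most $W_r$. Here $W_r$ counts the tuples $(i,i',j,j')$ with $i\ne i'$ in $\{1,\dots,n\}$, $j_1=j'_1=r$, $|j-j'|_\infty>b$, $f_\mu(x^{i'})\le M$ and $x^{i'}\in B_j(x^i)\cap B_{j'}(x^i)$.

The count $W_r$ does not depend on $w$. The intersection in its definition has volume at most $2^{d-m-|j-j'|_\infty}$. Consequently,
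$$\mathbb EW_r\le Cn^2M2^{-m}q^{d-2}2^{-b/2}\le CK^{-2}N^22^{-m}q^{d-2}.$$
Outside one event of probability $C/K^2$, we therefore have $W_r\le4N^22^{-m}q^{d-2}$ for at least $3q/4$ values of $r$. At least $q/2$ values then satisfy both Equation (11) and
$$\|\Gamma_r\|_{HS}^2\le H:=CK^5N^{-4}\big(Nq^{2(d-2)}+N^22^{-m}q^{d-2}b^{d-2}\big).$$
The eigenvalues of $\Gamma_r$ above $H/\tau$ sum to at most $\tau$. Projecting them away and scaling down shows that $r$ is rich with $\varrho=\tau^2/H$. By Equation (7) and $C_2K^8b\le\log n$,
$$\varrho q\ge cK^{-7}\min\big(Nq,\ 2^mq^{d-1}b^{2-d}\big)\ge cC_3KNb .$$

*Step 4: union bound.* Choose $\eta$ so small that the right side of Equation (9) is at most $\tau q/1000$. Outside the exceptional event of Step 3, the existence of $w$ then implies that some pair realizes the event of Lemma 4 and has $f_\mu(x^i)\le M$ on $I$.

For a fixed pair, the probability of this is at most $M^{|I|}\le2^{Nb}$ times the probability of that event when the points of $I$ are uniform. By Lemma 4 and Equation (10), the total probability is at most
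$$2\cdot4^q\exp\big(C_\eta KNb+Nb-cC_3KNb\big).$$
For large $C_3$, this is at most $e^{-N}\le K^{-2}$. □

### 4.4 Weights of All Sizes

**Proposition 3** *Let $a>\alpha$ and let $S\subset Q$ be a Borel set. Suppose that $J_a(f_\mu;S)\le H$ and $J_{1/4}(f_\nu;Q)\le H$. For $\varepsilon\in(0,1)$ and $\Lambda>0$, there are $T_0=T_0(d,a,H,\varepsilon,\Lambda)$ and $\eta_0=\eta_0(d,a,H,\varepsilon)>0$ with the following property. For every $\delta>0$ and all sufficiently large $n$, each of these statements holds with probability at least $1-\varepsilon$.*

*(i) Every feasible $w$ with $\|P_w-\nu\|\le\Lambda\Delta_n$ satisfies $n^{-1}\sum_iw_i\,\mathbb I(x^i\in S\cap Q_\delta,\ w_i>T_0)\le\varepsilon$.*

*(ii) Every feasible $w$ with $\|P_w-\nu\|\le\eta_0\Delta_n$ satisfies $P_w(S\cap Q_\delta)\le\varepsilon$.*

*Proof* Constants here may depend on $a$ and $H$. For large $K$, we have $\theta(K)\le C(\log K)^{-1/4}$. Since $a>\alpha$, we can choose $\beta>0$ so small that $\sigma=(1+2\beta)/a$ satisfies
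$$5\beta+\sigma\alpha<1,\qquad(d-1)(\tfrac12+\beta)(8\beta+\sigma)<1.\tag{12}$$
Put
$$T_k=T_0^{(1+\beta)^k},\qquad K_k=T_k^\beta,\qquad M_k=\exp(T_k^\sigma),\qquad T^*=(\log n)^{(d-1)(1/2+\beta)}.$$

Apply Proposition 2 with $(T_k,K_k,M_k)$ for every $k$ with $T_k\le T^*$. In each case $b\le CT_k^\sigma$. The second inequality in (12) gives $C_2K_k^8b\le\log n$ for large $n$. The first shows that $\|P_w-\nu\|\le\Lambda\Delta_n$ implies Equation (6), once $T_0$ is large. Thus, except with probability $C\sum_kT_k^{-2\beta}$, the samples covered by these applications have total mass at most $C\sum_k(\log T_k)^{-1/4}$.

The samples in $S$ with $T_k\le w_i\le T_{k+1}$ and $f_\mu(x^i)>M_k$ have mass at most
$$T_k^{1+\beta}\,n^{-1}\#\{i:x^i\in S,\ f_\mu(x^i)>M_k\}.$$
This bound does not involve $w$, and its expectation is at most $HT_k^{-\beta}$. The three series $\sum T_k^{-2\beta}$, $\sum(\log T_k)^{-1/4}$ and $\sum T_k^{-\beta}$ tend to zero as $T_0\to\infty$.

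For the weights above $T^*$, use Lemma 3 with $K=(\log n)^{(d-1)\beta}$ and the least $m$ such that $2^m\ge n/(\log n)^\alpha$. A sample with $w_i>T^*$ is $j$-crowded for every $j$. Such samples in $Q_\delta$ therefore have mass at most $C_1\Psi(K/C_1)+C\Lambda^2/K$, which tends to zero. This proves (i).

For (ii), apply (i) with $\Lambda=1$ and $\varepsilon/4$. Weights below $T=\varepsilon/4$ have mass at most $\varepsilon/4$. Fix $M$ with $T_0H(\log M)^{-a}\le\varepsilon^2/16$. With probability at least $1-\varepsilon/4$, the samples in $S$ with $f_\mu(x^i)>M$ and $w_i\le T_0$ then have mass at most $\varepsilon/4$.

Finally, fix $K\ge T_0/T$ with $\theta(K)\le\varepsilon/4$ and $C_2/K^2\le\varepsilon/4$. Proposition 2 handles the remaining samples, with $\eta_0=\min(1,c_2TK^{-5}b^{-\alpha})$. □

## 5 Convergence

The two bounds now combine to give the positive result.

**Theorem 1** *Let $d\ge2$ and $0<c_0\le f_\nu\le Bf_\mu$ on $Q$. Suppose that $J_a(f_\mu;Q)<\infty$ for some $a>(d-1)/2$. Then*
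$$\lim_{T\to\infty}\limsup_{n\to\infty}\ \mathbb E\,\frac1n\sum_i\hat w_i\,\mathbb I(\hat w_i>T)=0,\tag{13}$$
*and $\mathbb E|P_{\hat w}(g)-\nu(g)|\to0$ for every bounded Borel function $g$.*

*Proof* Fix $\varepsilon>0$. By Proposition 1, there is $\Lambda$ such that $\|P_{\hat w}-\nu\|\le\Lambda\Delta_n$ with probability at least $1-\varepsilon$. Since $f_\nu\le Bf_\mu$, Proposition 3(i) applies with $S=Q$. By Lemma 1, the mass outside $Q_\delta$ tends to $\nu(Q\setminus Q_\delta)$, which is less than $\varepsilon$ for small $\delta$. The upper limit in Equation (13) is therefore at most $4\varepsilon$ for $T\ge T_0$.

Now let $|g|\le1$. Choose a continuous $g_0$ with $|g_0|\le1$ and $\mu(|g-g_0|)\le\varepsilon/(T_0+B)$. Splitting the weights at $T_0$ gives
$$\limsup_n\mathbb EP_{\hat w}(|g-g_0|)\le9\varepsilon .$$
Also $\nu(|g-g_0|)\le\varepsilon$. Lemma 1 applied to $g_0$ completes the proof. □

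## 6 A Counterexample

This section shows that the exponent in Theorem 1 cannot be lowered. We first show that a net hidden in the proposal gives discrepancy $o(\Delta_n)$, and then superpose infinitely many nets.

### 6.1 A Hidden Net

We use the order 3 digital nets analyzed by Dick and Pillichshammer (2014). There is $t=t(d)$ such that, for every large power of two $N$, there are points $z^1,\dots,z^N\in[0,1)^d$ whose empirical measure $\pi_N$ has the following two properties:

- $\pi_N(R)=|R|$ for every dyadic box $R$ of volume at least $2^t/N$;
- $\|\pi_N-\lambda\|\le C(\log N)^\alpha/N$.

For each $u$, choose an open cube $C_u\subset(0,1)^d$ of side $N^{-4}$ whose closure contains $z^u$. Let $A_N$ be the union of these cubes, and let $\sigma_N$ be the average of the uniform distributions on them. Then $\lambda(A_N)\le N^{1-4d}$, and $\sigma_N$ has density at most $N^{4d}$. Since $\|\delta_x-\delta_y\|^2\le\sum_l|x_l-y_l|$, we also have $\|\sigma_N-\lambda\|\le C(\log N)^\alpha/N$. Put
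$$\varepsilon(N)=\frac{(\log\log N)^3}{(\log N)^\alpha},\qquad n(N)=\Big\lfloor\frac{N(\log N)^\alpha}{\log\log N}\Big\rfloor .$$
For $n(N)\le n\le3n(N)$, we have $(\log N)^\alpha/N=o(\Delta_n)$.

A sample of this size need not visit every cube. The next lemma repairs the omissions.

**Lemma 5** *Let $N\to\infty$ through powers of two, let $n(N)\le n\le3n(N)$, and suppose that $\mu\ge\frac34\lambda+\varepsilon(N)\sigma_N$. Then $\min_w\|P_w-\lambda\|/\Delta_n\to0$ in probability, where the minimum is over feasible $w$.*

*Proof* Generate the sample by choosing mixture components and reading from an independent sequence of draws for each component. With probability tending to one, the sample contains the first $\lfloor n/2\rfloor$ draws from $\lambda$. It also contains the first $Z$ draws from $\sigma_N$, where $Z$ is an independent Poisson variable of mean $\varepsilon(N)n/2$. We use only these draws.

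Each index $u$ is missed by the $Z$ draws independently, with probability
$$\kappa=e^{-\varepsilon(N)n/(2N)}\le e^{-(\log\log N)^2/3}.$$
This is smaller than every negative power of $\log N$. Put
$$\pi'=\frac1N\sum_{u\text{ missed}}\delta_{z^u},\qquad\gamma=\frac1{\log N},\qquad\rho=\frac{1-\gamma}{1-\kappa}(\pi'-\kappa\pi_N).$$

Choose $m$ with $2^m$ comparable to $N/(\log N)^{d+3}$. Let $\Pi$ be the projection onto the tensor Haar functions, constant factors allowed, whose supports have volume at least $2^{-m}$. Let $h$ be the density of $\Pi\rho$. Then
$$\lambda=\frac{1-\gamma}{1-\kappa}(\pi_N-\pi')+(\gamma+h)\lambda+(\rho-\Pi\rho)+(1-\gamma)(\lambda-\pi_N).\tag{14}$$
The last term has norm $o(\Delta_n)$. The first two terms have total mass one, because $\Pi$ preserves mass.

*The third term.* A Haar function with support $R$, divided by $|R|$, defines a measure of norm at most $|R|^{1/2}$. At most $(l+2)^d$ Haar functions with support volume $2^{-l}$ are nonzero at a given point. Summing the Haar expansion over $l>m$ gives $\|\delta_z-\Pi\delta_z\|\le Cm^d2^{-m/2}$. Independence now yields
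$$\mathbb E\|\rho-\Pi\rho\|^2\le C\kappa N^{-1}m^{2d}2^{-m}=o(N^{-2}).$$

*The second term.* A dyadic box of volume $2^{-m}$ contains $N2^{-m}$ net points. The probability that at least $\log N$ of them are missed is at most $(N2^{-m}\kappa)^{\log N}\le N^{-3}$. There are at most $N^2$ such boxes. With probability tending to one, therefore,
$$|\rho|(R)\le C(\log N)^{-d-2}|R|$$
for all dyadic boxes of volume at least $2^{-m}$. At most $(m+2)^d$ Haar functions contribute to $h$ at a point, so $|h|\le C(\log N)^{-2}\le\gamma/2$.

The measure $(\gamma+h)\lambda$ thus has mass at most $3\gamma/2$, and its normalized density lies in $[1/3,3]$. Apply Proposition 1 to the uniform draws, conditionally on the other draws. It gives nonnegative weights with the same total mass and expected error at most $C\gamma\Delta_n$.

*The first term.* Replace each remaining $z^u$ by a sample point in $C_u$. This costs at most $CN^{-2}$.

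Together, these weights form a probability measure on the sample whose distance from $\lambda$, divided by $\Delta_n$, tends to zero in probability. □

### 6.2 Failure of Consistency

**Theorem 2** *Let $d\ge2$ and $0<\varepsilon<1/4$. There are a density $f_\mu\ge1-\varepsilon$ on $Q$, an open set $A$ with $\lambda(A)\le\varepsilon$ and $\mu(A)\le2\varepsilon$, and sample sizes $n_k\to\infty$, such that*
$$J_a(f_\mu;Q)<\infty\quad\text{for every }a<(d-1)/2,\tag{15}$$
*and the following statements hold along $n=n_k$.*

*(a) For the target $\nu=\mu$, $\ \liminf\mathbb EP_{\hat w}(A)\ge1-\varepsilon$.*

*(b) For the target $\nu=\lambda$, $\ P_{\hat w}(A)\to1$ in probability.*

*If $d\ge4$ and condition (15) is dropped, then $f_\mu$ and $A$ can be chosen so that (b) holds along the full sequence $n\to\infty$.*

*Proof* Choose powers of two with $N_{k+1}\ge e^{N_k}$, where $N_1$ is large in terms of $d$ and $\varepsilon$. Put $\varepsilon_k=\varepsilon(N_k)$, $n_k=n(N_k)$ and
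$$\mu=\Big(1-\sum_k\varepsilon_k\Big)\lambda+\sum_k\varepsilon_k\sigma_{N_k},\qquad A=\bigcup_kA_{N_k},\qquad S=Q\setminus A .$$
For large $N_1$, both $\sum\varepsilon_k$ and $\lambda(A)$ are at most $\varepsilon$. This gives the stated bounds on $f_\mu$ and $\mu(A)$.

*Integrability.* Almost every point of $A$ lies in only finitely many of the sets $A_{N_k}$. Let $E_k$ be the set where the last such index is $k$. On $E_k$ we have $f_\mu\le N_k^{4d}$, and
$$\mu(E_k)\le\varepsilon_k+N_k^{1-4d}\big(1+(\log N_k)^{4d}\big)\le2\varepsilon_k .$$
Since $f_\mu\le1$ on $S$, for $0\le a<\alpha$,
$$J_a(f_\mu;Q)\le(\log3)^a+C\sum_k(\log\log N_k)^3(\log N_k)^{a-\alpha}<\infty .$$
This proves (15). For large $N_1$, it also gives $J_{1/4}(f_\mu;Q)\le2$. Thus Proposition 3 applies to $S$, for both targets, with $a=d$ and $H=2^d$. In particular, its constant $\eta_0$ does not depend on the choice of the $N_k$.

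*Part (b).* Lemma 5 gives $\|P_{\hat w}-\lambda\|/\Delta_n\to0$ in probability. By Proposition 3(ii), $P_{\hat w}(S\cap Q_\delta)\to0$ in probability for every $\delta$. Lemma 1 controls the mass outside $Q_\delta$, and (b) follows on letting $\delta\to0$.

For $d\ge4$, we may instead take $N_k=2^k$ for $k\ge k_0$. The series $\sum\varepsilon_k$ converges because $\alpha>1$. Every large $n$ lies in some interval $[n_k,3n_k]$. The same argument therefore proves the last assertion of the theorem.

*Part (a).* Let $n=n_k$, and write
$$\mu=\Big(1-\sum_{j<k}\varepsilon_j\Big)\lambda+\sum_{j<k}\varepsilon_j\sigma_{N_j}+\sum_{j\ge k}\varepsilon_j(\sigma_{N_j}-\lambda).$$
The last sum has norm $o(\Delta_n)$, and Lemma 5 approximates the first term. It remains to approximate the middle sum.

That sum consists of at most $2\log N_k$ uniform distributions on cubes. Each cube of level $j$ has mixture probability $\varepsilon_j/N_j\ge(\log N_k)^{-2}$. With probability tending to one, every such component contributes at least $\lfloor n\varepsilon_j/(2N_j)\rfloor$ draws.

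Rescale one cube to $Q$ and apply Proposition 1 to that many draws. The resulting error measure $\rho$ has total mass zero and satisfies $\mathbb E\|\rho\|_*\le C\Delta_nN_j/\varepsilon_j$.

Let $\rho'$ be the image of $\rho$ in the original cube, whose side is $\ell=N_j^{-4}$. The distribution function of $\rho'$ vanishes outside $2^d-1$ regions. On each region it is a rescaled marginal distribution function of $\rho$, with at least one variable confined to an interval of length $\ell$. Hence $\|\rho'\|^2\le2^d\ell\|\rho\|_*^2$.

Multiply by the mixture probabilities and sum over the cubes. The expected error for the middle sum is then at most
$$\sum_{j<k}N_j\cdot\frac{\varepsilon_j}{N_j}\cdot CN_j^{-2}\cdot\frac{\Delta_nN_j}{\varepsilon_j}\le\frac{2C\Delta_n}{N_1}.$$
Let $\eta_0$ be the constant of Proposition 3 for $\varepsilon/4$. For large $N_1$, Markov's inequality shows that $\|P_{\hat w}-\mu\|\le\eta_0\Delta_n$ with probability at least $1-\varepsilon/4-o(1)$. Proposition 3(ii) then gives
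$$\limsup\mathbb EP_{\hat w}(S\cap Q_\delta)\le3\varepsilon/4 .$$
Choose $\delta$ with $\mu(Q\setminus Q_\delta)\le\varepsilon/4$, and apply Lemma 1. □

Both targets in Theorem 2 satisfy $3/4\le f_\nu\le\frac43f_\mu$. Of the hypotheses of Theorem 1, only the value of the exponent fails.

## 7 Conclusion

For targets whose density is bounded below and dominated by a multiple of the proposal density, the critical logarithmic integrability exponent of the $L_2$–norm optimal weights is $(d-1)/2$ in every dimension $d\ge2$. Above it, the weights are consistent for all bounded measurable integrands. Below it, they can move almost all mass to an event of small probability, even when no change of measure is needed. The weak convergence in Lemma 1 therefore cannot be strengthened to convergence on all events without a further assumption. Two questions remain open: the endpoint $a=(d-1)/2$, and whether Theorem 1 holds for target densities that are not bounded below.

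## References

Amaral, S., Allaire, D., Willcox, K.: Optimal $L_2$-norm empirical importance weights for the change of probability measure. Statistics and Computing **27**(3), 625–643 (2017)

Bach, F.: On the equivalence between kernel quadrature rules and random feature expansions. Journal of Machine Learning Research **18**(21), 1–38 (2017)

Dick, J., Pillichshammer, F.: Optimal $\mathcal L_2$ discrepancy bounds for higher order digital sequences over the finite field $\mathbb F_2$. Acta Arithmetica **162**(1), 65–99 (2014)

Huang, J., Smola, A.J., Gretton, A., Borgwardt, K.M., Schölkopf, B.: Correcting sample selection bias by unlabeled data. Advances in Neural Information Processing Systems **19**, 601–608 (2007)

Huling, J.D., Mak, S.: Energy balancing of covariate distributions. Journal of Causal Inference **12**(1) (2024)

Krieg, D.: Optimal Monte Carlo methods for $L^2$-approximation. Constructive Approximation **49**, 385–403 (2019)

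Meir, R., Zhang, T.: Generalization error bounds for Bayesian mixture algorithms. Journal of Machine Learning Research **4**, 839–860 (2003)

Mhaskar, H.N., Narcowich, F.J., Ward, J.D.: Spherical Marcinkiewicz-Zygmund inequalities and positive quadrature. Mathematics of Computation **70**, 1113–1130 (2001)

Neumayer, S., Schäfer, M., Ullrich, T.: Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699 (2026)

Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5, École Polytechnique (1981)

Roth, K.F.: On irregularities of distribution. Mathematika **1**, 73–79 (1954)

Rudelson, M., Vershynin, R.: Hanson-Wright inequality and sub-gaussian concentration. Electronic Communications in Probability **18**(82), 1–9 (2013)

Stone, C.J.: Consistent nonparametric regression. Annals of Statistics **5**(4), 595–620 (1977)

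Wei, Z.: Tight bounds for Tusnády's problem in the plane. arXiv:2610.08130 (2026)
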